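# THE PRETRAINING THRESHOLD IN INVERSE LINEAR REGRESSION: A SHORT PROOF FROM AN EXACT RISK IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-stage ridge estimator pretrained on a mixture of target and source tasks can lose consistency on the target family once the source fraction crosses a threshold. We give a short, self-contained proof of this recent theorem. The main step is an identity: the target excess risk of ridge regression on a subspace is a constant multiple of the squared distance from that subspace to the target subspace. For the source families in the theorem, the population pretraining objective is therefore an affine function of the target risk, and its slope changes sign at the threshold. One application of the Cauchy–Schwarz inequality then treats both sides of the transition. The proof uses no resolvent expansion or eigenspace perturbation theorem. It also removes the sample-size condition from the risk bound and gives the exact limiting risk above the threshold.

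## 1 INTRODUCTION

In inverse linear regression, a learner estimates a task vector from fewer equations than unknowns. Pretraining helps by revealing the subspace in which task vectors lie. When the pretraining data include a second family of tasks, the learned subspace may be the wrong one for the target family.

Anonymous (2026), called the *source paper* below, determines when this happens for the controlled two-stage ridge estimator (cTRE). This estimator applies principal component analysis (PCA) to taskwise minimum-norm least-squares estimates (mLSEs), and then runs ridge regression on the selected subspace. The main result, Theorem 11 there, gives excess risk of order $1/M$ from $M$ tasks when a signed eigengap is positive, and a positive risk floor beyond the mixing threshold. Theorem 4 there is its population version.

The original proof passes from covariance error to subspace error by the Davis–Kahan theorem, and from subspace error to risk by a resolvent expansion. The risk floor needs a separate argument. We compute the risk exactly instead, which takes less work than bounding it.

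**Informal main result.** Let $\Pi$ project onto the $r$-dimensional target subspace. For any rank-$r$ orthogonal projector $P$, the ridge rule $\hat w_P$ on its range has target excess risk

$$\mathcal E_0(\hat w_P)=\kappa\,\big(r-\operatorname{tr}(P\Pi)\big),$$

where $\kappa>0$ does not depend on $P$. For both source families in the theorem, the pooled mLSE covariance at source fraction $\nu$ is $S_\nu=\tau_\nu I+g_\nu\Pi$, where $g_\nu$ is the signed eigengap. The population PCA objective is thus

$$\operatorname{tr}(S_\nu P)=\text{constant}-\frac{g_\nu}{\kappa}\,\mathcal E_0(\hat w_P). \tag{1}$$

Up to sampling error, pretraining **minimizes** the target risk when $g_\nu>0$ and **maximizes** it when $g_\nu<0$.

Table 1: The two proofs compared. Numbers in the middle column refer to the source paper.

| Step | Source paper | This paper |
|---|---|---|
| Risk of a subspace | Resolvent expansion and moments of $\lVert X\rVert_{\rm op}$, (44)–(46); separate lower bound, Lemma 16 | One bias–variance identity |
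| Subspace selection | Davis–Kahan via a Sylvester equation and Weyl's inequality, for two different spectral clusters | One Cauchy–Schwarz inequality |
| Moments of the mLSE | Invariance Lemmas 12–15; Beta and inverse-Wishart moments | A reflection and chi-square moments |
| Sampling error | Fourth-moment expansion of the sample mean, Lemma 19 | A sum of orthogonal terms |

**Main contributions.** We prove both theorems in full, without using any result of the source paper.

1. *Population recovery.* We obtain the recovery criterion together with the exact risk of every rank-$r$ subspace (Theorem 3 and Lemma 4).
2. *Finite-sample behavior.* We prove the phase transition in a stronger form (Theorem 9). The risk bound holds in expectation and for every $M\ge2$. The risk floor becomes an exact limit, and the almost-sure statements need only $d>n+1$. Corollary 10 recovers the original statement.

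### 1.1 Related Work

**Two-stage ridge estimation.** Lu & Yu (2025) use a two-stage ridge estimator as a benchmark for transformers. The model, the controlled estimator and the threshold studied here are due to Anonymous (2026), whose proof is the only earlier one we know. Remark 17 of that paper computes the risk when $P\Pi=0$, but its proofs do not use this computation. Lemma 4 extends it to every $P$.

**Omitted variables as noise.** Under a Gaussian design, the signal in omitted directions acts as independent noise. This idea appears in Breiman & Freedman (1983); see also Belkin et al. (2020, Theorem 1) and Sudjianto & Burakov (2026, Proposition 4.1). Nakkiran et al. (2021) and Hastie et al. (2022) apply it to ridge regression. Lemma 4 is this calculation averaged over the target prior.

**PCA as risk minimization.** Comparing the PCA objective at two projectors is the method of Vu & Lei (2013, Lemma 4.2 and Corollary 4.1) and Reiß & Wahl (2020, Section 2.2). Wahl (2018) bounds the error of principal component regression by the excess risk of PCA. This method alone would replace the Davis–Kahan step of the original proof, but would leave its resolvent estimate and separate lower bound. Relation (1) removes those as well.

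**Random projections.** The noiseless part of the mLSE covariance formula appears in Azizyan et al. (2018, Section 3). The noise part is the classical calculation behind Hotelling's $T^2$, and our decomposition of the sample covariance is that of Hoeffding (1948). The individual tools are therefore known. Our contribution is relation (1) and the proof built on it. We prove each of these tools in the form needed, so the shortening does not come from citation.

## 2 SETUP AND BAYESIAN FORMULATION

A task with prior covariance $\Sigma$ produces a context $(X,Y)$ by

$$Y=Xw+\varepsilon,\qquad w\sim\mathcal N(0,\Sigma),\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n).$$

Here $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries, and $X,w,\varepsilon$ are independent. Throughout, $d>n+1$ and $\sigma>0$.

Pretraining uses $M=M_0+M_s$ independent tasks. Of these, $M_0$ have the target covariance $\Sigma_0$ and $M_s$ have the source covariance $\Sigma_s$. In finite-sample statements, $\nu=M_s/M$. In almost-sure statements, the tasks are initial segments of two independent i.i.d. sequences and $M_s/M\to\nu$. These are the conventions of the source paper.

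**Assumption 1** (Task covariances)**.**

*(i) The target covariance is $\Sigma_0=\lambda\Pi$, where $\lambda>0$ and $\Pi$ is an orthogonal projector of rank $r$, with $1\le r<n$.*

*(ii) The source covariance $\Sigma_s\succeq0$ is block diagonal: $\Pi\Sigma_s(I-\Pi)=0$.*

Let $\beta_{\rm on}$ be the least eigenvalue of $\Sigma_s$ on $\operatorname{range}(\Pi)$, and $\beta_{\rm off}$ its greatest eigenvalue on the complement. All projectors below are orthogonal, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

### 2.1 Ridge rules and target risk

**Definition 2** (Ridge rule on a subspace)**.** *Let $P=VV^\top$, where $V\in\mathbb R^{d\times r}$ has orthonormal columns. Put $\rho=\sigma^2/\lambda$ and*

$$G=XV,\qquad A=(G^\top G+\rho I_r)^{-1}G^\top,\qquad \hat w_P=VAY. \tag{2}$$

Since $A=G^\top(GG^\top+\rho I_n)^{-1}$, we also have $\hat w_P=PX^\top(XPX^\top+\rho I_n)^{-1}Y$. For a target task, Gaussian conditioning gives $w_\star:=\mathbb E[w\mid X,Y]=\hat w_\Pi$. The *target excess risk* of a rule $\hat w$ is

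$$\mathcal E_0(\hat w):=\mathbb E\|\hat w-w_\star\|^2=\mathbb E\|\hat w-w\|^2-\mathbb E\|w_\star-w\|^2 . \tag{3}$$

The expectations are over a new target task, with the pretraining data held fixed. The second equality holds because conditional expectation is an orthogonal projection in $L^2$.

We measure how much of the target subspace $P$ misses by

$$\ell(P):=\operatorname{tr}\big((I-P)\Pi\big)=r-\langle P,\Pi\rangle=\tfrac12\|P-\Pi\|_F^2 . \tag{4}$$

Thus $\ell$ is both an affine function of $P$ and a squared distance.

### 2.2 The pooled covariance and its signed gap

The mLSE of a task is $Z=X^\dagger Y$, where $\dagger$ is the pseudoinverse. The pooled covariance is

$$S_\nu=(1-\nu)\,\mathbb E_{\Sigma_0}[ZZ^\top]+\nu\,\mathbb E_{\Sigma_s}[ZZ^\top].$$

Its description uses three positive constants,

$$a=\frac{n(dn+d-2)}{d(d-1)(d+2)},\qquad b=\frac{n(d-n)}{d(d-1)(d+2)},\qquad c=\frac{n}{d(d-n-1)}, \tag{5}$$

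and the *signed gap*

$$g_\nu=a\big((1-\nu)\lambda+\nu(\beta_{\rm on}-\beta_{\rm off})\big). \tag{6}$$

The source paper writes $r_w,\Pi_\star,\Sigma_{\hat w,\nu},c_{{\rm gap},\nu}$ for our $r,\Pi,S_\nu,g_\nu$. Its gap ratio $R_\nu=g_\nu/(a\lambda)$ has the same sign as $g_\nu$.

If $\beta_{\rm off}>\beta_{\rm on}$, the gap changes from positive to negative at $\nu_{\rm c}=\lambda/(\lambda+\beta_{\rm off}-\beta_{\rm on})$. Otherwise set $\nu_{\rm c}=1$. In both cases, $g_\nu>0$ for $\nu<\nu_{\rm c}$.

## 3 POPULATION RECOVERY AND EXACT TARGET RISK

We state the population theorem first, followed by the two identities on which the paper rests. Appendix A contains all proofs. A *leading projector* of a symmetric matrix projects onto the span of orthonormal eigenvectors for its $r$ largest eigenvalues, with ties broken arbitrarily.

**Theorem 3** (Population threshold; Theorem 4 of the source paper)**.** *Under Assumption 1, let $\nu\in[0,1]$ and let $P$ be any leading projector of $S_\nu$.*

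*(a)* Recovery. *If $g_\nu>0$, then $P=\Pi$, $\hat w_P=w_\star$ and $\mathcal E_0(\hat w_P)=0$.*

*(b)* Loss. *If $g_\nu<0$, then $P\ne\Pi$ and $\mathcal E_0(\hat w_P)\ge\mathbb E\|(I-P)w_\star\|^2>0$.*

*If $g_\nu=0$, then $S_\nu$ has more than one leading projector.*

### 3.1 The risk identity and the covariance identity

For every $V$, the matrix $G$ in (2) is an $n\times r$ standard Gaussian matrix. The following constants therefore depend only on $(n,r,\lambda,\sigma^2)$:

$$\alpha=\mathbb E\big\|\rho(G^\top G+\rho I_r)^{-1}e_1\big\|^2,\qquad \gamma=\mathbb E\|A\|_F^2,\qquad \kappa=\lambda(1-\alpha+\gamma).$$

Since $\alpha\le1$ and $0<\gamma<\infty$, we have $0<\kappa<\infty$.

**Lemma 4** (Exact excess risk)**.** *Under Assumption 1(i), every rank-$r$ projector $P$ satisfies*

$$\mathcal E_0(\hat w_P)=\kappa\,\ell(P).$$

**Lemma 5** (Moments of the mLSE)**.** *For a task with prior covariance $\Sigma$, we have $\mathbb EZ=0$ and*

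$$\mathbb E[ZZ^\top]=a\Sigma+\big(b\operatorname{tr}\Sigma+c\sigma^2\big)I .$$

*If $d>n+3$ and $\Sigma\in\{\Sigma_0,\Sigma_s\}$, then also*

$$\mathbb E\|Z\|^4\le K:=24\max\{\lambda r,\operatorname{tr}\Sigma_s\}^2+\frac{8\sigma^4\,n(n+2)}{(d-n-1)(d-n-3)} .$$

Averaging over the two task families gives the pooled covariance.

**Corollary 6** (Pooled covariance)**.** *Under Assumption 1,*

$$S_\nu=a\big((1-\nu)\lambda\Pi+\nu\Sigma_s\big)+t_\nu I\qquad\text{for a scalar }t_\nu\ge c\sigma^2 .$$

*In particular, $S_\nu$ is block diagonal, and its least on-target eigenvalue minus its greatest off-target eigenvalue is $g_\nu$.*

**Remark 7** (Size of $\kappa$)**.** The source paper proves $\mathcal E_0(\hat w_P)\le C_0\|P-\Pi\|_F^2$ with a constant $C_0$ that grows with $d$ and diverges as $\sigma\to0$. By Lemma 4, equality holds with the constant $\kappa/2$. If $n>r+1$, then $\kappa\le\lambda(n-1)/(n-r-1)$ for all $d$ and $\sigma$.

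## 4 FINITE-SAMPLE RISK AND THE PHASE TRANSITION

We now estimate $S_\nu$ from the pretraining tasks.

**Definition 8** (cTRE)**.** *Let $Z_1,\dots,Z_M$ be the mLSEs of the $M\ge2$ pretraining tasks, and let $\bar Z$ be their mean. Let $\widehat P$ be a measurably chosen leading projector of*

$$\widehat C=\frac1{M-1}\sum_{j=1}^M(Z_j-\bar Z)(Z_j-\bar Z)^\top .$$

*The cTRE is $\hat w_{\widehat P}$. Its risk $\mathcal R_M:=\mathcal E_0(\hat w_{\widehat P})$ is a function of the pretraining data.*

The next theorem covers the aligned and off-support families together.

**Theorem 9** (Phase transition for cTRE)**.** *Under Assumption 1, let $\Sigma_s=\beta_{\rm on}\Pi+\beta_{\rm off}(I-\Pi)$ and $\nu\in[0,1]$.*

*(a)* Positive gap. *If $g_\nu>0$, then $\mathcal R_M\to0$ almost surely. If also $d>n+3$, then for every $M\ge2$,*

$$\mathbb E\,\mathcal R_M\le\frac{6\kappa K}{M g_\nu^2}. \tag{7}$$

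*(b)* Negative gap. *If $g_\nu<0$, then $\mathcal R_M\to\kappa\min\{r,d-r\}$ almost surely. When $d-r\ge r$, this limit is $\kappa r>\mathbb E\|w_\star\|^2>0$.*

Markov's inequality gives the original formulation. Write $r_{\rm eff}(S)=\operatorname{tr}(S)/\|S\|_{\rm op}$.

**Corollary 10** (Theorem 11 of the source paper)**.** *Under Assumption 1, let $d>n+3$ and put $C_{\rm fin}=6\kappa K/(r\,d\,c^2\sigma^4)$.*

*(a)* Aligned sources. *Let $\Sigma_s=\beta_{\rm on}\Pi$ with $\beta_{\rm on}\ge\lambda$, so that $g_\nu=a\lambda(1+\nu(\beta_{\rm on}/\lambda-1))$. For every $\nu\in[0,1]$, $M\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal R_M\le C_{\rm fin}\,\delta^{-1}\,r\,\frac{\|S_\nu\|_{\rm op}^2\,r_{\rm eff}(S_\nu)}{Mg_\nu^2}. \tag{8}$$

*Moreover, $\mathcal R_M\to0$ almost surely.*

*(b)* Off-support sources. *Let $\Sigma_s=\beta_{\rm off}(I-\Pi)$, so that $g_\nu=a((1-\nu)\lambda-\nu\beta_{\rm off})$ and $\nu_{\rm c}=\lambda/(\lambda+\beta_{\rm off})$. For $\nu<\nu_{\rm c}$, both conclusions of (a) hold. For $\nu>\nu_{\rm c}$ and $d-r\ge r$,*

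$$\lim_{M\to\infty}\mathcal R_M>\mathbb E\|w_\star\|^2>0\qquad\text{almost surely.}$$

As required, $C_{\rm fin}$ depends only on $(d,n,r,\lambda,\sigma^2)$ and $\Sigma_s$. The source paper asserts (8) under a sample-size condition involving a second constant $C_{\rm cov}$. We need no such condition, so its statement holds with any $C_{\rm cov}>0$.

**Remark 11** (General block-diagonal sources)**.** Theorem 9(a) and the bound (8) hold for every source in Assumption 1 with $g_\nu>0$, with the same constants.

## 5 CONCLUSION AND LIMITATIONS

**Conclusion.** For aligned and off-support sources, the target risk and the population pretraining objective depend on a subspace only through its overlap $\operatorname{tr}(P\Pi)$ with the target. Both are affine in this overlap. The mixing threshold is the point at which pretraining switches from rewarding overlap to penalizing it.

**Limitations.** The risk identity uses an isotropic Gaussian design, equal target eigenvalues, and the true rank and ridge ratio, as do the theorems it proves. We do not revisit the source paper's appendix extensions beyond Remark 11, or its data-driven estimators. We do not claim that the dependence of (7) on the dimensions is optimal.

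## A PROOFS OF THE MAIN RESULTS

**Outline.** Sections A.1 and A.2 prove the two identities. Section A.3 proves the population theorem, and Section A.4 the finite-sample theorem. Section A.5 justifies the two remarks, which the theorems do not use.

### A.1 Proof of Lemma 4

Fix $w$ and write

$$Y=GV^\top w+\xi,\qquad \xi=X(I-P)w+\varepsilon .$$

The Gaussian matrices $G=XV$ and $X(I-P)$ are independent, because $(I-P)V=0$. Hence $\xi$ is independent of $G$, with mean zero and covariance $(\sigma^2+\|(I-P)w\|^2)I_n$. Since $I_r-AG=\rho(G^\top G+\rho I_r)^{-1}$,

$$w-\hat w_P=V\rho(G^\top G+\rho I_r)^{-1}V^\top w\;-\;VA\xi\;+\;(I-P)w .$$

The last term is orthogonal to the first two. Those two are orthogonal in $L^2$, because $\xi$ is centered and independent of $G$. The law of $G$ is invariant under right multiplication by orthogonal matrices, so the first term has mean square $\alpha\|V^\top w\|^2=\alpha\|Pw\|^2$. Therefore

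$$\begin{aligned}\mathbb E\big[\|w-\hat w_P\|^2\mid w\big]&=\alpha\|Pw\|^2+\gamma\big(\sigma^2+\|(I-P)w\|^2\big)+\|(I-P)w\|^2\\&=\alpha\|w\|^2+\gamma\sigma^2+(1-\alpha+\gamma)\|(I-P)w\|^2 .\end{aligned}$$

Under the target prior, $\mathbb E\|(I-P)w\|^2=\lambda\ell(P)$. Thus

$$\mathbb E\|w-\hat w_P\|^2=\alpha\lambda r+\gamma\sigma^2+\kappa\,\ell(P).$$

Subtract the case $P=\Pi$ and use (3). □

### A.2 Proof of Lemma 5

Write $Z=Hw+X^\dagger\varepsilon$, where $H=X^\dagger X$ projects onto the row space of $X$ and has rank $n$ almost surely. Given $X$, the two terms are independent and centered, so their second moments add.

*Signal.* For a fixed $u\in\mathbb R^d$, let $T(u)=\mathbb E[Huu^\top H]$. Rotational invariance of $X$ gives $T(Ou)=OT(u)O^\top$ for every orthogonal $O$. Let $u$ and $v$ be orthogonal unit vectors. Taking $O=I-2vv^\top$ shows that $T(u)$ commutes with $vv^\top$. So every such $v$ is an eigenvector of the symmetric matrix $T(u)$, which is therefore scalar on $u^\perp$. Rotating and rescaling $u$, we obtain constants $a',b'$ with

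$$T(u)=a'uu^\top+b'\|u\|^2I\qquad\text{for all }u .$$

Taking the trace, and then the quadratic form at $u$, gives

$$\mathbb E\|Hu\|^2=(a'+db')\|u\|^2,\qquad \mathbb E\|Hu\|^4=(a'+b')\|u\|^4 .$$

Average over an independent $u\sim\mathcal N(0,I_d)$. Then $\|Hu\|^2\sim\chi^2_n$ and $\|u\|^2\sim\chi^2_d$, so

$$n=(a'+db')\,d,\qquad n(n+2)=(a'+b')\,d(d+2).$$

The solution is $(a',b')=(a,b)$ from (5). Hence the signal contributes $\mathbb E\,T(w)=a\Sigma+b\operatorname{tr}(\Sigma)I$.

*Noise.* The law of $X$ is invariant under orthogonal maps on either side. Right invariance makes $X^\dagger\varepsilon$ rotationally invariant. Left invariance shows that its length has the law of $\|\varepsilon\|\,\|X^\dagger e_1\|$.

Let $h$ be the component of the first row of $X$ orthogonal to the other rows, so that $\|h\|^2\sim\chi^2_{d-n+1}$. The vector $h/\|h\|^2$ lies in the row space and solves $Xz=e_1$, so it equals $X^\dagger e_1$. Consequently,

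$$\|X^\dagger\varepsilon\|^2\overset{d}{=}\sigma^2\,\chi^2_n\big/\chi^2_{d-n+1},$$

with independent numerator and denominator. Since $\mathbb E(\chi_k^2)^{-1}=1/(k-2)$ for $k>2$, the mean is $\sigma^2n/(d-n-1)$. The noise thus contributes $c\sigma^2I$.

*Fourth moment.* We have $\|Z\|^4\le8\|w\|^4+8\|X^\dagger\varepsilon\|^4$ and $\mathbb E\|w\|^4\le3(\operatorname{tr}\Sigma)^2$. The bound $K$ follows from $\mathbb E(\chi^2_k)^{-2}=1/((k-2)(k-4))$ for $k>4$. □

### A.3 Proof of Theorem 3

By Corollary 6, $S_\nu$ has an eigenbasis consisting of $r$ target vectors and $d-r$ off-target vectors. If $g_\nu>0$, the target eigenvalues are strictly the largest, which gives (a). If $g_\nu=0$, then $\Pi$ is leading, and exchanging a tied pair of target and off-target eigenvectors gives another leading projector.

If $g_\nu<0$, then $\Pi$ is not leading, so $P\ne\Pi$. Since $(I-P)\hat w_P=0$, we have $\|\hat w_P-w_\star\|\ge\|(I-P)w_\star\|$.

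For strict positivity, note that $Y$ has a density given $X$, and that $A$ in (2) has rank $r$ almost surely. Hence

$$\hat w_Q\text{ has a density on }\operatorname{range}(Q)\text{ for every rank-}r\text{ projector }Q. \tag{9}$$

In particular, $w_\star=\hat w_\Pi$ almost surely avoids the proper subspace $\operatorname{range}(P)\cap\operatorname{range}(\Pi)$ of $\operatorname{range}(\Pi)$. So $(I-P)w_\star\neq0$ almost surely. □

### A.4 Proof of Theorem 9 and Corollary 10

Put $\Delta=\widehat C-S_\nu$.

**Lemma 12** (Sampling error)**.** *We have $\Delta\to0$ almost surely. If $d>n+3$, then $\mathbb E\|\Delta\|_F^2\le3K/M$ for every $M\ge2$.*

*Proof.* For $\nu=M_s/M$, expanding the sample covariance gives

$$\Delta=\frac1M\sum_j\big(Z_jZ_j^\top-\mathbb EZ_jZ_j^\top\big)-\frac1{M(M-1)}\sum_{i<j}\big(Z_iZ_j^\top+Z_jZ_i^\top\big).$$

Let $d>n+3$. The summands are pairwise orthogonal in $L^2$. Indeed, those in the first sum are independent and centered, and the inner product of any other pair is linear in some $Z_k$, which is centered and independent of the rest. Each summand has mean square at most $K$ in the first sum and at most $4K$ in the second. Therefore

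$$\mathbb E\|\Delta\|_F^2\le\frac KM+\frac{2K}{M(M-1)}\le\frac{3K}M .$$

For the limit, only $d>n+1$ is needed. The partial sums $L_k$ of a centered integrable i.i.d. sequence satisfy $\max_{k\le M}\|L_k\|/M\to0$ almost surely, by the strong law. Applying this to each task sequence and using $M_s/M\to\nu$ gives $\bar Z\to0$ and $M^{-1}\sum_jZ_jZ_j^\top\to S_\nu$. Hence $\widehat C=\frac M{M-1}\big(M^{-1}\sum_jZ_jZ_j^\top-\bar Z\bar Z^\top\big)\to S_\nu$. □

*Proof of Theorem 9.* The new task is independent of $\widehat P$, so Lemma 4 gives $\mathcal R_M=\kappa\,\ell(\widehat P)$. By Corollary 6, $S_\nu=\tau_\nu I+g_\nu\Pi$ for a scalar $\tau_\nu$.

The projector $\widehat P$ maximizes $\langle\widehat C,Q\rangle$ over rank-$r$ projectors $Q$ (Fan, 1949). This holds because, in an eigenbasis of $\widehat C$, the diagonal entries of $Q$ lie in $[0,1]$ and sum to $r$. So for every such $Q$,

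$$g_\nu\big(\ell(\widehat P)-\ell(Q)\big)=\langle S_\nu,Q-\widehat P\rangle\le\langle\Delta,\widehat P-Q\rangle\le\|\Delta\|_F\,\|\widehat P-Q\|_F . \tag{10}$$

*(a) Compare with the best subspace.* Take $Q=\Pi$. By (4), inequality (10) reads $g_\nu\ell(\widehat P)\le\|\Delta\|_F\,(2\ell(\widehat P))^{1/2}$. Thus

$$\mathcal R_M\le\frac{2\kappa\|\Delta\|_F^2}{g_\nu^2},$$

and Lemma 12 gives both claims.

*(b) Compare with a worst subspace.* Put $m=\min\{r,d-r\}$. Every rank-$r$ projector has $\ell(P)\le\min\{\operatorname{tr}\Pi,\operatorname{tr}(I-P)\}=m$. Let $Q$ project onto the span of $m$ off-target and $r-m$ target orthonormal vectors, so that $\ell(Q)=m$. Since $\|\widehat P-Q\|_F^2=2r-2\langle\widehat P,Q\rangle\le2r$, inequality (10) gives

$$0\le\kappa m-\mathcal R_M\le\frac{\kappa\sqrt{2r}\,\|\Delta\|_F}{|g_\nu|}\longrightarrow0\qquad\text{almost surely.}$$

If $d-r\ge r$, then $m=r$ and $Q\Pi=0$. In this case $\hat w_Q\perp w_\star$, so

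$$\kappa r=\mathcal E_0(\hat w_Q)=\mathbb E\|w_\star\|^2+\mathbb E\|\hat w_Q\|^2 .$$

Both terms are positive by (9). □

*Proof of Corollary 10.* The formulas for $g_\nu$ and its sign follow from (6), and the limits follow from Theorem 9. For a positive gap, (7) and Markov's inequality give $\mathcal R_M\le6\kappa K/(\delta Mg_\nu^2)$ with probability at least $1-\delta$. Since $S_\nu\succeq c\sigma^2I$,

$$\|S_\nu\|_{\rm op}^2\,r_{\rm eff}(S_\nu)=\|S_\nu\|_{\rm op}\operatorname{tr}(S_\nu)\ge d\,c^2\sigma^4,$$

which yields (8). □

### A.5 Justification of Remarks 7 and 11

*Remark 7.* A singular value $s$ of $G$ corresponds to the singular value $s/(s^2+\rho)\le1/s$ of $A$. Hence $\gamma\le\mathbb E\|G^\dagger\|_F^2$. The noise calculation of Section A.2, applied to the $r\times n$ matrix $G^\top$, shows that this expectation is $r/(n-r-1)$. Now use $\kappa\le\lambda(1+\gamma)$. □

*Remark 11.* Let $\mu$ be the greatest off-target eigenvalue of $S_\nu$. By Corollary 6,

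$$S_\nu=\mu I+g_\nu\Pi+D_1-D_2,$$

where $D_1\succeq0$ is supported on the target subspace and $D_2\succeq0$ on its complement. For every rank-$r$ projector $P$,

$$\langle S_\nu,\Pi-P\rangle=g_\nu\ell(P)+\langle D_1,I-P\rangle+\langle D_2,P\rangle\ge g_\nu\ell(P).$$

This is the curvature inequality of Vu & Lei (2013). It replaces the equality in (10) when $Q=\Pi$, and the rest of the argument is unchanged. □
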